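# Identifiability of Undirected Dynamical Networks: Every Graph Embeds in a Network Identifiable from Two Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few nodes must be excited and measured to identify an undirected network of single integrators. The graph is known, while the positive edge weights and the diagonal of the state matrix are not. A zero forcing set is known to suffice. We prove that every graph on $n$ nodes is an induced subgraph of a graph on $n^{O(\log n)}$ nodes whose state matrix is determined, for all values of the weights, by the exact transfer matrix at two nodes. We also construct graphs of maximum degree three that are identifiable from two nodes, although their zero forcing number is linear in their size. The number two is optimal, since one node identifies only paths. Both constructions have a variant with one excited node and three measured nodes.

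## I. Introduction

Consensus networks, resistive-capacitive circuits and spin networks are all described by symmetric matrices whose off-diagonal entries are the weights of a graph. Often the graph is known, the weights are not, and only a few nodes are accessible. It is then important to know how complicated a network can be if it is to be identified from so few nodes.

The answer depends on the prior information. For an unstructured state matrix, all nodes must be measured or all must be excited, and the network must be controllable and observable [3], [4]. For a known graph, much less access is needed. Graph conditions are available for consensus networks on trees [5], and for fully excited networks whose edges carry transfer functions [6]. In inverse spectral theory, the two-points condition of [7] allows weighted graphs to be recovered from spectral data on a subset of the nodes.

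The closest earlier work is that of van Waarde, Tesi and Camlibel [1], whose setting we adopt. They prove that a symmetric state matrix with positive edge weights is identifiable if the nodes that are both excited and measured form a *zero forcing set*. Burgarth and Maruyama [2] obtained the same criterion for spin networks. With $k$ accessible nodes, this criterion reaches only graphs of treewidth at most $k$ [9]. Moreover, both zero forcing and the two-points condition rule out eigenvectors that vanish on the accessible nodes.

We show that neither restriction is inherent to identifiability. Our main contribution is a network, called an *adapter*, that can be attached to any $r\ge3$ nodes of a network of known size. The transfer matrix at two nodes of the adapter determines the $r\times r$ transfer matrix of the original network, together with all weights of the adapter itself. This holds for all positive adapter weights, with no genericity assumption.

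It follows that every graph is an induced subgraph of a graph of quasi-polynomial size that is identifiable from two nodes. It also follows that two nodes can suffice when zero forcing requires a fixed fraction of all nodes. To our knowledge, neither statement was known for any constant number of nodes. Recovering inaccessible ports through attached loads is a familiar idea in microwave measurement [10]. There the loads are known and are switched between experiments, whereas ours are fixed and unknown.

Section II collects the preliminaries and Section III states the problem. Section IV contains the constructions and the lower bounds. Section V treats a single input, and Section VI concludes.

## II. Preliminaries

Matrices are real, or rational in $s$ with real coefficients. For a symmetric matrix $X$ indexed by a set $V$ and for $W,W'\subseteq V$, we write $X_{W,W'}$ for the corresponding submatrix and $X_W:=X_{W,W}$. The unit vector of node $i$ is $e_i$. We put
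$$R_X:=(sI-X)^{-1},\qquad T_W(X):=(R_X)_W .$$
For rational matrices, $O(s^k)$ refers to $s\to\infty$.

### A. Graph theory and zero forcing

Graphs are finite, simple and undirected. For $G=(V,E)$, the class $\mathcal Q_p(G)$ consists of the symmetric matrices $X$ whose off-diagonal entries are positive on edges and zero elsewhere. The diagonal is free.

Color a set $W$ black and the other nodes white. A black node with exactly one white neighbour may turn that neighbour black. If all nodes can be made black in this way, $W$ is a *zero forcing set*. The least size of such a set is denoted by $Z(G)$. By [8],
$$\dim\ker X\le Z(G)\quad\text{for all }X\in\mathcal Q_p(G).\tag{1}$$

### B. Dynamical networks and identifiability

Given input nodes $V_I$ and output nodes $V_O$, we consider
$$\dot x=Xx+Mu,\qquad y=Nx,$$
where $X\in\mathcal Q_p(G)$, and the columns of $M$ and $N^\top$ are the unit vectors of $V_I$ and $V_O$, respectively.

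**Definition 1** ([1])**.** The triple $(G;V_I;V_O)$ is *identifiable* if $X\mapsto NR_XM$ is injective on $\mathcal Q_p(G)$. We say that $G$ is *identifiable from* $W$ if $(G;W;W)$ is identifiable.

By [1, Theorem 3], a graph is identifiable from each of its zero forcing sets.

We use two standard facts throughout. First, $R_X=\sum_{t\ge0}X^ts^{-t-1}$. Suppose that the off-diagonal entries of $X$ vanish outside the edges of some graph, in which $i$ and $j$ have distance $t$. Then $(R_X)_{ij}=O(s^{-t-1})$, and $(X^t)_{ij}$ is the sum of the products of the weights along the shortest paths from $i$ to $j$.

Second, with $W^c:=V\setminus W$, the Schur complement formula gives
$$T_W(X)^{-1}=sI-X_W-X_{W,W^c}\,(sI-X_{W^c})^{-1}X_{W^c,W}.\tag{2}$$
The last term is strictly proper. Hence $T_W(X)$ determines both that term and $X_W$.

### C. Heights and loads

The *height* $h(F)$ of a rational matrix is the least $t\ge0$ such that $F=\hat F/p$, where the polynomial $p\neq0$ and all entries of the polynomial matrix $\hat F$ have degree at most $t$. We have
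$$h(F+F')\le h(F)+h(F'),\qquad h(FF')\le h(F)+h(F').$$
Transposing and taking submatrices do not increase the height. A matrix of height at most $t$ is $O(s^t)$, and it is $O(s^{-t-1})$ only if it is zero. If $X$ is $n\times n$, then $h(R_X)\le n$.

A *load of length* $\ell$ is a function $\mu=\gamma(R_J)_{ii}$, where $\gamma>0$, the matrix $J$ belongs to the class $\mathcal Q_p$ of a path on $\ell$ nodes, and $i$ is an end node. By (2), eliminating a pendant path on $\ell$ nodes subtracts such a load from the diagonal entry of $sI-X$ at the node of attachment.

### D. Adapters

Let $U\subseteq V_0$. An *extension* of $(V_0,U)$ is a graph $\mathcal A$ on a set $V\supseteq V_0$ that has no edge inside $V_0$ and no edge meeting $V_0\setminus U$. A symmetric matrix $X$ is *admissible* if its off-diagonal entries outside the block $V_0\times V_0$ are positive on the edges of $\mathcal A$ and zero elsewhere. The diagonal and the symmetric block $X_{V_0}$ are unrestricted.

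**Definition 2.** Let $W\subseteq V\setminus V_0$. The pair $(\mathcal A,W)$ is an *adapter* for $(V_0,U)$ if the following are equivalent for all admissible $X,\bar X$:

1. $T_W(X)=T_W(\bar X)$.
2. $X$ and $\bar X$ agree outside the block $V_0\times V_0$, and $T_U(X_{V_0})=T_U(\bar X_{V_0})$.

The second statement always implies the first, by (2) with $V\setminus V_0$ in place of $W$. The next observation is immediate from the definition.

**Observation 1.** Let $(\mathcal A,W)$ be an adapter for $(V_0,U)$ with node set $V$.

(a) If a graph $H$ on $V_0$ is identifiable from $U$, then $H\cup\mathcal A$ is identifiable from $W$ and contains $H$ as an induced subgraph.

(b) If $(\mathcal A',W')$ is an adapter for $(V,W)$, then $(\mathcal A\cup\mathcal A',W')$ is an adapter for $(V_0,U)$.

## III. Problem statement

The result of [1] bounds the number of accessible nodes that are needed by $Z(G)$. We want to know how far this bound can be from the truth. We also want to know whether some subgraph, such as a large clique or grid, forces every network that contains it to have many accessible nodes.

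**Problem 1.** For fixed $k$, consider the graphs that are identifiable from $k$ nodes. Determine which induced subgraphs they can contain, and how fast their zero forcing number can grow with their size.

Definition 1 includes degenerate weights, for which many modes may be absent from the transfer matrix. Our arguments therefore cannot assume that the realization is minimal.

## IV. Main results

We start with two elementary lemmas. We then construct an adapter that saves one third of the accessible nodes (Lemmas 3–5), and iterate it (Theorem 6). Theorems 7–9 solve Problem 1.

The first lemma is the forcing step of [1], [2], followed by deletion of the forcing node.

**Lemma 1.** *Let $X,\bar X$ be symmetric with $T_W(X)=T_W(\bar X)$, and let $i\in W$, $j\notin W$. Suppose that in both matrices the entry $(i,j)$ is positive and row $i$ vanishes outside $W\cup\{j\}$. Then $X$ and $\bar X$ have the same row $i$, and*
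$$T_{W'}(X_{V\setminus\{i\}})=T_{W'}(\bar X_{V\setminus\{i\}}),\qquad W':=(W\setminus\{i\})\cup\{j\}.$$

*Proof.* The matrix $T_W(X)$ determines $X_W$ and $(X^2)_{ii}$. It therefore determines $X_{ij}^2$, and hence row $i$. With $R:=R_X$, row $i$ of $(sI-X)R=I$ reads
$$X_{ij}R_{jy}=sR_{iy}-\sum_{z\in W}X_{iz}R_{zy}-I_{iy}.$$
Taking first $y\in W$ and then $y=j$, we obtain $R_{W\cup\{j\}}$. Finally, the resolvent of $X_{V\setminus\{i\}}$ has entries $R_{yz}-R_{yi}R_{iz}/R_{ii}$. ∎

The second lemma says that a long load has no very accurate rational approximation of small height. It is a form of the classical normality of Padé approximants for positive measures.

**Lemma 2.** *Let $\mu$ be a load of length $\ell$, and let $f,g$ be rational functions with $h(f)+h(g)\le t<\ell$. If $\mu f-g=O(s^{-2t-2})$, then $f=g=0$.*

*Proof.* Write $\mu=\gamma(R_J)_{ii}$, and write $f=f_1/f_2$ and $g=g_1/g_2$ in lowest terms. The polynomial $p:=f_1g_2$ has degree at most $t$, and
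$$p\mu-g_1f_2=O(s^{-t-2}).$$
The coefficient of $s^{-j-1}$ on the left is $\gamma\,e_i^\top J^jp(J)e_i$, so it vanishes for $0\le j\le t$. Hence $\|p(J)e_i\|^2=0$. Since $i$ is an end node, the vectors $e_i,Je_i,\dots,J^{\ell-1}e_i$ are independent. Thus $p=0$ and $f=0$. The polynomial $g_1f_2$ now tends to zero at infinity, so $g=0$. ∎

We now describe one stage of the construction. Let $|V_0|=n$ and $|U|=r\ge3$, and set
$$q:=\lfloor r/3\rfloor,\qquad \eta:=4q^2n,\qquad \ell:=25\eta .$$
Choose $q$ disjoint triples in $U$, and attach a *cell* to each. Cell $j$ consists of nodes $v_j,w_j,d_j$, three paths
$$a_j^1\cdots a_j^\ell,\qquad b_j^1\cdots b_j^n,\qquad c_j^1\cdots c_j^n,$$
and the edges $v_ja_j^1$, $v_jc_j^1$, $w_jc_j^1$, $w_jb_j^1$, $a_j^\ell d_j$ and $d_jc_j^n$. The nodes $d_j,c_j^n,b_j^n$ are joined by a matching to the $j$-th triple.

```
 v ---- a^1 ---- ... ---- a^l ---- d ----- o
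 |                                 |
c^1 ------------ ... ------------ c^n ---- o
 |
 w ---- b^1 ---- ... ------------ b^n ---- o
```
*Fig. 1. One cell. The nodes marked o belong to $U$.*

To each of the $r-3q$ remaining nodes of $U$ we attach one pendant node. This defines an extension $\mathcal A$. Let $W$ consist of the nodes $v_j$, the nodes $w_j$ and the pendant nodes, in this order. Then $|W|=r-q$.

Neither $v_j$ nor $w_j$ can force, because each has two neighbours outside $W$. Forcing could start if the edge $v_ja_j^1$ had an input and an output of its own. We will show that $T_W(X)$ already determines the result of that richer experiment.

For an admissible $X$, put $X^\circ:=X_{W^c}$ and $R:=R_{X^\circ}$. In Lemmas 3 and 4, distances refer to the graph obtained from $\mathcal A$ by deleting $W$ and joining all pairs in $V_0$. Let $E_1$ and $E_2$ be the blocks of columns of $I_{|W|}$ that belong to the $v_j$ and the $w_j$. We split
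$$X_{W^c,W}=AE_1^\top+S,$$
where column $j$ of $A$ is $X_{v_ja_j^1}e_{a_j^1}$. Thus $S$ contains all the other edges leaving $W$. With $B:=[A\ \ S]$, write
$$B^\top RB=\begin{bmatrix}\Gamma&P\\P^\top&Q\end{bmatrix},\qquad \Gamma:=A^\top RA,\quad P:=A^\top RS,\quad Q:=S^\top RS .$$
Objects formed from a second matrix $\bar X$ carry a bar, and $\delta$ denotes a difference, as in $\delta P:=P-\bar P$.

**Lemma 3.** *Let $X,\bar X$ be admissible with $T_W(X)=T_W(\bar X)$. Then*
$$B^\top RB-\bar B^\top\bar R\bar B=\operatorname{diag}(\Sigma,-\Sigma,0)\tag{3}$$
*for a diagonal $q\times q$ matrix $\Sigma=O(s^{-2n-2})$.*

*Proof.* By (2),
$$E_1\,\delta\Gamma\,E_1^\top+E_1\,\delta P+\delta P^\top E_1^\top+\delta Q=0.\tag{4}$$
The main task is to show that $\delta P=0$. Note that $P$, $\bar P$ and the off-diagonal entries of $\Gamma$ and $\bar\Gamma$ are $O(s^{-\ell})$, by the distances involved.

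We first eliminate the paths $a_j$. Let $C$ be the set of the other nodes of $W^c$, so that $|C|=n+q(2n+1)\le4qn$. All nonzero rows of $S$ belong to $C$. Let $S_0$ be the restriction of $S$ to the rows in $C$, let $D:=[e_{d_1}\cdots e_{d_q}]$, and define
$$R_0:=R_{X_C},\qquad Q_0:=S_0^\top R_0S_0,\qquad F:=D^\top R_0S_0,\qquad\Phi:=D^\top R_0D .$$
These matrices have height at most $|C|\le\eta$.

Let $\mu$ be the diagonal matrix of the loads that the paths $a_j$ place on the nodes $d_j$. Each has length $\ell$. Since $\mu$ and $\Phi$ are strictly proper, $\Omega:=(\mu^{-1}-\Phi)^{-1}$ exists. The block of $R$ on $C$ is
$$(R_0^{-1}-D\mu D^\top)^{-1}=R_0+R_0D\Omega D^\top R_0 .$$
The path $a_j$ is joined to $C$ only at $d_j$. Block inversion therefore gives
$$Q=Q_0+F^\top\Omega F,\qquad P=\tau(I+\Phi\Omega)F\tag{5}$$
for a diagonal rational matrix $\tau$.

Next, we compute the kernel of $F$. Partition $F=[F_1\ F_2\ F_3]$ according to the three parts of $W$, where the last part may be empty. There is a unique shortest path from $d_j$ to $c_j^1$. It has length $n$, and the product $\pi_j$ of its weights is positive. All nodes $b_i^1$, and all nodes $c_i^1$ with $i\ne j$, are farther from $d_j$. Hence
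$$\begin{aligned}F_1&=s^{-n-1}\big(\operatorname{diag}(\pi_jX_{v_jc_j^1})+O(s^{-1})\big),\\ F_2&=s^{-n-1}\big(\operatorname{diag}(\pi_jX_{w_jc_j^1})+O(s^{-1})\big).\end{aligned}\tag{6}$$
In particular, $F_2$ is invertible, and $FK=0$ for
$$K:=\begin{bmatrix}I&0\\-F_2^{-1}F_1&-F_2^{-1}F_3\\0&I\end{bmatrix}.$$
Write $F=\hat F/p$ with all degrees at most $|C|$. Then
$$F_2^{-1}=\frac{p\operatorname{adj}\hat F_2}{\det\hat F_2},\qquad F_2^{-1}F=\frac{(\operatorname{adj}\hat F_2)\hat F}{\det\hat F_2}.$$
So $F_2^{-1}$ and $K$ have height at most $q|C|\le\eta$. The same holds for $\bar F_2^{-1}$.

We now show that also $\bar FK=0$. Multiply (4) by $E_2^\top$ on the left and by $K$ on the right. Using (5), $E_2^\top E_1=0$ and $E_1^\top K=[I\ \ 0]$, we obtain
$$\bar\Omega\bar FK=Y+\varepsilon,\tag{7}$$
where
$$Y:=\bar F_2^{-\top}E_2^\top\,\delta Q_0\,K,\qquad \varepsilon:=\bar F_2^{-\top}(\delta P\,E_2)^\top[I\ \ 0].$$
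Here $h(Y)\le4\eta$ and $\varepsilon=O(s^{\eta-\ell})=O(s^{-24\eta})$. Multiplying (7) on the left by $\bar\mu\bar\Omega^{-1}=I-\bar\mu\bar\Phi$ gives
$$\bar\mu\,(\bar FK+\bar\Phi Y)-Y=(I-\bar\mu\bar\Phi)\varepsilon=O(s^{-24\eta}).$$
The matrix $\bar FK+\bar\Phi Y$ has height at most $7\eta$. Since $\bar\mu$ is diagonal and $24\eta\ge22\eta+2$, Lemma 2 applies to each entry with $t=11\eta$. It yields $Y=0$ and $\bar FK=0$.

By (7) we now have $\varepsilon=0$, that is, $\delta P\,E_2=0$. By (5) we also have $\delta P\,K=0$. The square matrix $[E_2\ \ K]$ is invertible, so $\delta P=0$. With $\Sigma:=\delta\Gamma$, equation (4) becomes $\delta Q=-E_1\Sigma E_1^\top$. This proves (3).

It remains to establish the two properties of $\Sigma$. We have
$$-E_1\Sigma\,[I\ \ 0]=\delta Q\,K=\delta Q_0\,K,$$
so $h(\Sigma)\le3\eta<\ell$. The off-diagonal entries of $\Sigma$ are $O(s^{-\ell})$, and therefore vanish.

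Finally, $\bar FK=0$ gives $F_2^{-1}F_1=\bar F_2^{-1}\bar F_1$. Letting $s\to\infty$ and using (6), we see that $\theta_j:=X_{v_jc_j^1}/X_{w_jc_j^1}$ is the same for $X$ and $\bar X$. The nodes $c_j^1$ and $b_j^1$ have distance $2n+1$, so
$$Q_{v_jv_j}-\theta_jQ_{v_jw_j}=-\theta_jX_{v_jc_j^1}X_{w_jb_j^1}R_{c_j^1b_j^1}=O(s^{-2n-2}).$$
Subtract the same identity for $\bar X$. Since $\delta Q_{v_jw_j}=0$ and $\delta Q_{v_jv_j}=-\Sigma_{jj}$, we get $\Sigma_{jj}=O(s^{-2n-2})$. ∎

The next lemma removes the remaining ambiguity. A nonzero $\Sigma$ would have many poles, and these would require more hidden modes than the network can hold.

**Lemma 4.** *In Lemma 3, $\Sigma=0$.*

*Proof.* Let $\mathcal J:=\{j:\Sigma_{jj}\neq0\}$. Let $\mathcal E$ be the largest $X^\circ$-invariant subspace all of whose vectors $\phi$ satisfy
$$X_{w_jb_j^1}\phi(b_j^1)+X_{w_jc_j^1}\phi(c_j^1)=0\quad\text{for all }j,\tag{8}$$
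$$\phi(c_j^1)=0\quad\text{for all }j\notin\mathcal J.\tag{9}$$
We will prove that
$$(2n+2)|\mathcal J|\le\dim\mathcal E\le n+n|\mathcal J|,\tag{10}$$
which is possible only if $\mathcal J$ is empty.

We start with the lower bound. The matrix $\Sigma$ is strictly proper, and its poles are real and simple. Fix a pole $\lambda$. Let $\rho$ be the residue of $\Sigma$ at $\lambda$, and let $\kappa$ be the number of its nonzero diagonal entries. Let $\Pi$ be the orthogonal projector onto $\ker(\lambda I-X^\circ)$, and put $\Psi:=B^\top\Pi B$. Taking residues in (3) gives
$$\Psi-\bar\Psi=\Delta:=\operatorname{diag}(\rho,-\rho,0),$$
where $\Psi$ and $\bar\Psi$ are positive semidefinite.

On the coordinate subspace $\mathcal C:=\operatorname{im}\Delta$, the form $\Delta$ has $\kappa$ positive and $\kappa$ negative eigenvalues. It is nonpositive on $\ker\Psi$. Hence the orthogonal projection of $\ker\Psi$ onto $\mathcal C$ has dimension at most $\kappa$. The orthogonal complement of this projection in $\mathcal C$ is $\mathcal C\cap\operatorname{im}\Psi$, which thus has dimension at least $\kappa$.

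Since $\operatorname{im}\Psi\subseteq B^\top\operatorname{im}\Pi$, the matrix $X^\circ$ has $\kappa$ independent eigenvectors $\phi$ for $\lambda$ with $B^\top\phi\in\mathcal C$. Such vectors satisfy (8) and (9), so they lie in $\mathcal E$. Summing over $\lambda$, we find that $\dim\mathcal E$ is at least the sum over $j$ of the number of poles of $\Sigma_{jj}$. A nonzero rational function that is $O(s^{-2n-2})$ and has only simple poles has at least $2n+2$ of them. This proves the lower bound.

For the upper bound, let $j\notin\mathcal J$. If all vectors of $\mathcal E$ vanish at $c_j^1,\dots,c_j^i$ with $i<n$, then the identity $(X^\circ\phi)(c_j^i)=0$ shows that they vanish at $c_j^{i+1}$. By (9), they vanish on the whole path $c_j$. It therefore suffices to show that a vector $\phi\in\mathcal E$ that vanishes on $V_0$ and on all paths $c_j$ is zero.

Call the distance from a node of cell $j$ to $\{b_j^1,c_j^1\}$ its *depth*. In cell $j$, the vector $\phi$ can be nonzero only at
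$$b_j^1,\dots,b_j^n,\ d_j,\ a_j^\ell,\dots,a_j^1 .$$
These nodes have the distinct depths $0,1,\dots,n+\ell$. Each depth is attained by a unique path, which lies in the cell. Each of these nodes is strictly farther from $\{b_i^1,c_i^1\}$ for $i\ne j$.

Suppose that $\phi\neq0$. Choose a node $y$ of least depth $t$ in its support, say in cell $j$. Then $y$ is the only node of the support within distance $t$ of $\{b_j^1,c_j^1\}$. For the vector $(X^\circ)^t\phi\in\mathcal E$, the left side of (8) is therefore a positive multiple of $\phi(y)$. This contradiction proves (10). ∎

**Lemma 5.** *The pair $(\mathcal A,W)$ is an adapter for $(V_0,U)$.*

*Proof.* Let $T_W(X)=T_W(\bar X)$. Then $X_W=\bar X_W$, and Lemmas 3 and 4 give $B^\top RB=\bar B^\top\bar R\bar B$. Comparing coefficients of $s^{-1}$, we get $B^\top B=\bar B^\top\bar B$. The entries of $B^\top B$ include the squared weights of the pendant edges and, for each cell,
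$$X_{va^1}^2,\qquad X_{vc^1}^2,\qquad X_{vc^1}X_{wc^1},\qquad X_{wc^1}^2+X_{wb^1}^2 .$$
All these weights are positive, so $B=\bar B$.

Let $W_1$ consist of the nodes $a_j^1,b_j^1,c_j^1$ and the nodes of $U$ outside the triples. The nonzero rows of $B$ are those in $W_1$. They form an $r\times r$ matrix that is triangular with positive diagonal after reordering. Hence $T_{W_1}(X^\circ)=T_{W_1}(\bar X^\circ)$.

Now apply Lemma 1 repeatedly in each cell. First move along the three paths to $d_j$, $b_j^n$ and $c_j^n$. Then move from $d_j$ to its neighbour in $U$, which is allowed because $c_j^n$ is in the current set. Finally, move from $c_j^n$ and $b_j^n$ to their neighbours in $U$. At the end all nodes outside $V_0$ have been deleted, their rows in $X$ and $\bar X$ agree, and $T_U(X_{V_0})=T_U(\bar X_{V_0})$. ∎

Iterating this construction gives the central result of the paper.

**Theorem 6.** *Let $|V_0|=n$ and let $U\subseteq V_0$ with $|U|=r\ge3$. There is an adapter $(\mathcal A,W)$ for $(V_0,U)$ with $|W|=2$ and at most*
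$$n\,(4r^3)^{\lceil\log_{3/2}r\rceil}=n\,r^{O(\log r)}$$
*nodes. In $\mathcal A$, the nodes of $U$ have degree one, those of $W$ have degree two, and all degrees are at most three. For $r=3$ there are exactly $103n+3$ nodes.*

*Proof.* One stage replaces $r$ by $r'=r-\lfloor r/3\rfloor$, and $0\le r'-2\le\frac23(r-2)$. It replaces $n$ by
$$n+q(\ell+2n+3)+(r-3q)\le105q^3n\le4r^3n .$$
For $r=3$ the left side equals $103n+3$. After at most $\lceil\log_{3/2}r\rceil$ stages two accessible nodes remain, and the last stage is a single cell. By Lemma 5 and Observation 1(b), the union of the stages is an adapter. Within a stage all degrees are at most three and the accessible nodes have degree at most two. The next stage adds one edge at each accessible node. ∎

We can now answer the first part of Problem 1.

**Theorem 7.** *Every graph $H$ on $n\ge3$ nodes is an induced subgraph of a connected graph $G$ on $n^{O(\log n)}$ nodes that is identifiable from two nodes. Each node of $H$ has one new neighbour, and the new nodes have degree at most three.*

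*Proof.* The graph $H$ is identifiable from its whole node set $V_0$. Apply Theorem 6 with $U=V_0$, and then Observation 1(a). Every node is joined by a path to the last cell, so $G$ is connected. ∎

**Remark 1.** Theorem 6 assumes nothing about $X_{V_0}$ except symmetry. For $U=V_0$, a $2\times2$ transfer matrix thus determines an arbitrary symmetric $n\times n$ matrix, including its zero pattern and its signs. The adapter depends only on $n$, and its weights need not be known.

**Example 1.** Take any cubic graph and subdivide each edge twice. The subdivision nodes have degree two and form a zero forcing set $U$. Attaching an adapter to $U$ gives a graph of maximum degree three that is identifiable from two nodes. Since every graph is a minor of a cubic graph, these graphs exclude no minor and have unbounded treewidth.

For the second part of Problem 1, we show that the zero forcing number can grow linearly, which is the largest possible order.

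**Theorem 8.** *For every $p\ge2$ there is a connected graph $G$ of maximum degree three on $721p-306$ nodes that is identifiable from a set $W$ of two nodes and satisfies $Z(G)\ge p-1$. Its adjacency matrix has $p-1$ independent null vectors that vanish on $W$.*

*Proof.* For $p\ge1$, let $H_p$ consist of three paths
$$x_1^i\,y_1^i\,x_2^i\,y_2^i\cdots y_{p-1}^i\,x_p^i\qquad(i=1,2,3)$$
and nodes $z_1,\dots,z_p$, where $z_j$ is adjacent to $x_j^1,x_j^2,x_j^3$. This graph has $7p-3$ nodes. We show by induction that it is identifiable from $U:=\{x_1^1,x_1^2,x_1^3\}$. We remove one layer at a time, as is done for resistor networks [12].

Put $\alpha_i:=X_{x_1^iz_1}$ and $\beta_i:=X_{x_1^iy_1^i}$. Let $R'$ be the resolvent after deletion of $U\cup\{z_1\}$. By (2), $T_U(X)$ determines the functions
$$\frac{\alpha_i\alpha_k}{s-X_{z_1z_1}}+\beta_i\beta_kR'_{y_1^iy_1^k}\qquad(i,k=1,2,3),$$
where the second term is absent if $p=1$. For $i\neq k$ the second term is $O(s^{-5})$. So we recover $X_{z_1z_1}$ and the three products $\alpha_i\alpha_k$ with $i\ne k$, and hence the positive numbers $\alpha_i$. Together with $X_U$, this settles $p=1$.

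For $p>1$, subtract the first term. The coefficients of $s^{-1}$ on the diagonal then give the $\beta_i$, so we know $R'$ on $\{y_1^1,y_1^2,y_1^3\}$. Three applications of Lemma 1 reduce the problem to $H_{p-1}$.

Now let $G$ be $H_p$ with the adapter for $r=3$ attached to $U$. It is connected and has $103(7p-3)+3=721p-306$ nodes. Its maximum degree is three, and it is identifiable from two nodes. The $p-1$ independent vectors
$$e_{z_j}+e_{z_{j+1}}-e_{y_j^1}-e_{y_j^2}-e_{y_j^3}\qquad(1\le j<p)$$
vanish on $W$ and lie in the kernel of the adjacency matrix of $G$. By (1), $Z(G)\ge p-1$. ∎

**Remark 2.** When $X$ is this adjacency matrix, controllability requires at least $p-1$ inputs and observability requires at least $p-1$ outputs. Hence any identifiability criterion that implies either property for all weights must use linearly many nodes on these graphs.

We close this section with two lower bounds.

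**Theorem 9.** *Let $G=(V,E)$, let $(G;V_I;V_O)$ be identifiable, and put $k:=|V_I\cup V_O|$.*

*(a) We have $|E|\le k|V|-\binom{k+1}2$.*

*(b) If $k=1$, then $G$ is a path and the accessible node is an end node.*

*Proof.* The graph is identifiable from $W:=V_I\cup V_O$.

(a) The class $\mathcal Q_p(G)$ is an open subset of $\mathbb R^{|V|+|E|}$. It contains a matrix with simple eigenvalues, obtained by taking distinct diagonal entries and small weights. Near this matrix, choose an orthogonal matrix of eigenvectors continuously. Map $X$ to its eigenvalues and to the $k$ rows of that matrix indexed by $W$. These data determine $T_W(X)$, so the map is injective. It is continuous, and since the rows are orthonormal it takes values in a manifold of dimension $|V|+k|V|-\binom{k+1}2$. Invariance of domain gives the inequality.

(b) The graph is connected, because a component without an accessible node does not affect $T_W(X)$. By (a) it is a tree, which we root at the accessible node. Suppose that some node has at least two children, and choose such a node farthest from the root. It carries two pendant paths, on $\ell_1$ and $\ell_2$ nodes. They affect $T_W(X)$ only through the sum of their loads.

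By the inverse spectral theorem for Jacobi matrices [11], every function $\sum_{j=1}^{\ell}\rho_j/(s-\lambda_j)$ with distinct real $\lambda_j$ and positive $\rho_j$ is a load of length $\ell$. Divide the terms of $\sum_{j=1}^{\ell_1+\ell_2}1/(s-j)$ between the two paths in two different ways. This gives two distinct matrices with the same transfer function, a contradiction. ∎

By (b), the number two in Theorems 6–8 is optimal. By (a), the graph in Theorem 7 must have more than $n(n-1)/4$ nodes when $H$ is complete.

## V. Identifiability with a single input

So far both accessible nodes were excited. One of the two inputs can be exchanged for an additional output, at the cost of a constant factor in size.

**Theorem 10.** *Let $G=(V,E)$ be a connected graph on $m$ nodes that is identifiable from two nodes $v,w$. Form $G'$ by attaching to $v$ a pendant path on $6m+1$ nodes, with first node $z$. Then $(G';\{w\};\{v,w,z\})$ is identifiable.*

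*Proof.* Let $X,\bar X\in\mathcal Q_p(G')$ have the same transfer matrix. Put $R:=R_X$, and let $J$ be the block of $X$ on the new path. Then
$$R_{zw}=X_{vz}(R_J)_{zz}R_{vw}.$$
Moreover $R_{vw}\ne0$, because $G$ is connected and the weights are positive. The data therefore determine $X_{vz}(R_J)_{zz}$, whose coefficient of $s^{-1}$ is $X_{vz}$. By Lemma 1 they also determine $J$. In particular, the new path has the same load $\mu$ in $X$ and $\bar X$.

Write $T_{\{v,w\}}(X_V)=\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix}$. Eliminating the path gives
$$R_{vw}=\frac{\beta}{1-\mu\alpha},\qquad R_{ww}=\gamma+\mu\beta R_{vw}.$$
The first identity, for $X$ and for $\bar X$, implies
$$\mu\,(\beta\bar\alpha-\bar\beta\alpha)-(\beta-\bar\beta)=0 .$$
The two bracketed functions have heights at most $4m$ and $2m$. By Lemma 2 both vanish, so $\beta=\bar\beta\neq0$ and $\alpha=\bar\alpha$. The second identity then gives $\gamma=\bar\gamma$. Since $G$ is identifiable from $\{v,w\}$, we conclude that $X=\bar X$. ∎

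Theorem 10 applies to the graphs of Theorems 7 and 8. The degree bounds and the null vectors in those theorems are preserved.

## VI. Conclusions

We have shown that any graph can be extended to one that is identifiable from two nodes, for all positive edge weights and all diagonal entries. A single node identifies only paths. We have also shown that the zero forcing bound can exceed the true number of required nodes by a factor linear in the size of the network. Consequently, no unbounded function of the zero forcing number, the treewidth, the clique number or the maximum eigenvalue multiplicity that is increasing in that parameter bounds the number of required nodes from below.

The results concern exact transfer matrices. The proofs use Markov parameters of high order, and we make no claim about sensitivity to noise. The least size of the extension in Theorem 7 remains open: in the worst case it lies between $n(n-1)/4$ and $n^{O(\log n)}$.
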